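# A SHARP PENALTY THRESHOLD FOR THE ROW BY ROW AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the row-by-row (RBR) augmented Lagrangian method of Wen, Goldfarb, Ma and Scheinberg for the maxcut SDP relaxation, with $K$ cycles per multiplier update and a final penalty parameter $\mu$. We consider strictly complementary, dual nondegenerate problems and a sufficiently small Schur complement parameter. Let $d$ be the largest absolute off-diagonal row sum of the $n\times n$ cost matrix. For all $n$ above an absolute constant and for every $K$, we construct a problem with positive edge weights and $\mu d\le 500/n$ on which the method fails to approach the solution from almost every primal-dual starting point. Conversely, if $\mu d<1/(20n)$, the method converges locally and linearly for every $K$. Hence the worst-case penalty weight $1/\mu$ is of order $nd$, however many cycles are performed. We also find the exact threshold for the triangle with $K=1$. With the published parameter values and edge weights $1000$, the primal-dual iterates on the triangle have no limit from almost every starting pair.

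**Key words.** semidefinite programming, row by row method, augmented Lagrangian method, Gauss-Seidel method, lower bound, maximum cut

**AMS subject classifications.** 90C22, 90C30, 65K05

## 1. Introduction.

In this paper we determine how strong a penalty the RBR augmented Lagrangian method of Wen, Goldfarb, Ma and Scheinberg [13] needs in order to solve

$$\min_{X\in S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=e,\quad X\succeq0. \tag{1.1}$$

The convergence argument in [13, section 4.1] appeals to the classical theory of multiplier methods, in which subproblems are solved exactly or with increasing accuracy. The implemented method does much less work. It uses a fixed inner tolerance, performs at most five cycles per multiplier update, and stops decreasing $\mu$ at $0.1$. In the reported experiments it is nevertheless as efficient as the pure RBR method. One may therefore hope to extend the convergence result to a fixed number $K$ of cycles, provided that $1/\mu$ is large compared with

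$$d(C):=\max_i\sum_{j\ne i}|C_{ij}|.$$

We show that such an extension costs a factor of $n$, and that a larger $K$ does not reduce this cost. We work with strictly complementary, dual nondegenerate problems and a small Schur complement parameter $\nu$. For all large $n$ and every $K$, there is a weighted graph with $\mu d(C)\le500/n$ on which the method fails from almost every primal-dual starting point. The graph depends on $K$, but its size does not. In the other direction, $\mu d(C)<1/(20n)$ implies local linear convergence for every $K$. The reason for the failure is that a cycle of $n$ exact minimizations can rotate the error with very little loss. The multiplier update acts on this rotation as a momentum term of size about $\mu d(C)$, which can outweigh the loss.

The closest earlier work concerns the alternating direction method. Chen, He, Ye and Yuan [3] showed that one Gauss-Seidel sweep per multiplier update can diverge for three blocks. Their example relies on constraints that couple the blocks, whereas each equality constraint in (1.1) involves a single row, and the outcome here depends on the penalty. Cipolla and Gondzio [4] showed that a bounded, problem-dependent number of sweeps suffices for strongly convex quadratic programs. Our upper bound uses the familiar device of bounding the dual step by primal steps, as in Hong, Luo and Razaviyayn [6]. The additional work lies in making this bound linear in $n$ and independent of $K$.

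Feasible low-rank coordinate methods for (1.1) are analyzed in [5, 12]. They have no multiplier update. The recent Augmented Mixing Method of Brosch, Schwiddessen and Wiegele [2] has one, and is presented without a convergence guarantee. With exact column updates and a fixed penalty, it is the factored form of the iteration below with $K=1$ and $\nu=0$. Its adaptive penalty rule is not covered by our results. We know of no earlier counterexample or penalty threshold for this iteration on (1.1).

**1.1. Preliminaries.** We write $S^n$ and $S^n_{++}$ for the symmetric and the positive definite matrices, $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $i^c$ for $\{1,\dots,n\}\setminus\{i\}$. The spectral radius is denoted by $\operatorname{spr}$ and the imaginary unit by $\mathrm i$. On complex spaces, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian inner product. For a graph with weights $w_{ij}$, we have $C_{ij}=w_{ij}/4$ for $i\neq j$. We let $a_i:=Ce_i-C_{ii}e_i$ and assume that $a_i\ne0$ for all $i$.

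Let $(X^*,\pi^*)$ be an optimal primal-dual pair. Write $X^*=VV^\top$, where $V\in\mathbb R^{n\times r}$ has rank $r$ and rows $v_i^\top$, and let $S:=C-\operatorname{Diag}(\pi^*)$. Then $S\succeq0$ and $SV=0$. In particular $S_{ii}v_i=-V^\top a_i$, and

$$0<S_{ii}\le d(C),\qquad \|S\|_2\le 2d(C). \tag{1.2}$$

We call $C$ *regular* if, for some optimal pair, $\ker S=\operatorname{range}V$ and the matrices $v_iv_i^\top$ span $S^r$. These conditions are strict complementarity and dual nondegeneracy [1]. They imply that the optimal pair is unique.

We need the following standard fact, whose use for almost-everywhere statements is familiar from [8].

**Lemma 1.1.** *Let $A$ be a real square matrix with $\operatorname{spr}(A)>1$. There is $\epsilon>0$ such that, if $F$ is $C^1$ on a bounded convex open set $\mathcal U$ and $\|DF-A\|\le\epsilon$ there, then the points whose forward orbits remain in $\mathcal U$ form a null set.*

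*Proof.* Split the space into the $A$-invariant subspaces $E_u$ and $E_c$ belonging to the eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $A$ expands $E_u$ by at least $\beta_1$ and $E_c$ by at most $\beta_2$, where $1<\beta_2<\beta_1$. Use the maximum of these norms, and take $2\epsilon<\beta_1-\beta_2$.

If the difference $x$ of two orbits in $\mathcal U$ satisfies $\|x_u\|>\|x_c\|$, then this inequality persists and $\|x_u\|$ grows by a factor of at least $\beta_1-\epsilon>1$ per step. This is impossible in a bounded set. Hence the points in question lie on a Lipschitz graph over a subset of $E_c$. □

Section 2 describes the method and reduces its behavior to an eigenvalue problem. The lower bound is proved in section 3 and the matching upper bound in section 4. Section 5 treats the triangle.

## 2. The RBR augmented Lagrangian method.

The augmented Lagrangian function of (1.1) is

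$$\mathcal L(X,\pi,\mu):=\langle C,X\rangle-\pi^\top(\operatorname{diag}X-e)+\frac1{2\mu}\|\operatorname{diag}X-e\|^2 .$$

We use the shifted multiplier $p:=\operatorname{diag}(C)-\pi$. A step on row $i$ minimizes $\mathcal L$ over that row and column, subject to the Schur complement being at least $\nu>0$. By [13, section 4.2], it computes $\gamma:=a_i^\top Xa_i$ and the unique positive root $\lambda$ of

$$\gamma/\lambda^2+\nu=1+\mu(\lambda-p_i), \tag{2.1}$$

and then sets

$$X:=P_i(\lambda)XP_i(\lambda)^\top+\nu e_ie_i^\top,\qquad P_i(\lambda):=I-e_i(e_i+a_i/\lambda)^\top. \tag{2.2}$$

Both sides of (2.1) equal the new entry $X_{ii}$. In this notation, Algorithm 4 of [13] reads as follows.

> **Algorithm 1: The RBR augmented Lagrangian method for (1.1)**
>
> Choose $X^1\succ0$ and $\pi^1\in\mathbb R^n$. For $k=1,2,\dots$:
>
> 1. Starting from $X^k$, perform cycles of the steps (2.1)–(2.2), $i=1,\dots,n$, using $p^k$ and $\mu^k$. Call the result $X^{k+1}$.
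> 2. Set $p^{k+1}:=p^k+(\operatorname{diag}X^{k+1}-e)/\mu^k$.

We study the infinite sequence, so the outer termination test is omitted. The $\mu^k$ are prescribed positive numbers, equal to $\mu$ for all large $k$. Note that $p_i^{k+1}$ is the last $\lambda$ computed for row $i$, and so is positive. We consider two rules for step 1.

- **(F)** Perform exactly $K$ cycles.
- **(R)** Stop after the first cycle that decreases $f:=\mathcal L+\frac{\mu^k}2\|\pi^k\|^2$ by less than $\epsilon_f\max\{|f|,1\}$, or when an optional cap is reached. Here $\epsilon_f>0$, and $|f|$ is evaluated before the cycle.

Rule (R) is the rule of [13]. It performs a single cycle near the solution, so **under rule (R) we set $K:=1$**.

**Definition 2.1.** Let $C$ be regular.

1) The method *converges locally* if there are $\nu_0>0$ and a neighborhood of $(X^*,\pi^*)$ such that, for $0<\nu\le\nu_0$ and $\mu^k\equiv\mu$, every run started in this neighborhood converges linearly to a point within $O(\nu)$ of $(X^*,\pi^*)$.

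2) The method *fails almost surely* if there are $\delta,\nu_0>0$ such that, for each $0<\nu\le\nu_0$,
$$\limsup_{k\to\infty}\|X^k-X^*\|_F\ge\delta$$
for Lebesgue-almost every $(X^1,\pi^1)\in S^n_{++}\times\mathbb R^n$.

Since $\delta$ does not depend on $\nu$, this failure is not the small bias caused by $\nu>0$.

**2.1. Linearization.** Let $T_\nu$ be the map on pairs $(X,p)$ that consists of $K$ cycles and a multiplier update. Fix an optimal pair, so that $p^*=\operatorname{diag}S$. At $(X^*,p^*)$ with $\nu=0$, every step has $\gamma=S_{ii}^2$ and $\lambda=S_{ii}$, and leaves $X^*$ unchanged. By the implicit function theorem, $T_\nu(X,p)$ extends analytically in $(X,p,\nu,C)$ near this point. Let $J:=DT_0(X^*,p^*)$.

If $\nu=0$ and $X=WW^\top$, a step replaces $W$ by $P_i(\lambda)W$. Put $W=V+U$ and $p=p^*+q$, denote the rows of $U$ by $u_i^\top$, and define

$$\rho:=2/\mu,\qquad (\mathcal BU)_i:=v_i^\top u_i .$$

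By (2.1), the first-order change in $\lambda$ is $q_i+\rho v_i^\top u_i$, where $u_i$ is the new row. Hence the linearized step chooses $u_i$ so that

$$\sum_jS_{ij}u_j+(q_i+\rho v_i^\top u_i)v_i=0, \tag{2.3}$$

and the linearized multiplier update is $q:=q+\rho\mathcal BU$. Let $\Lambda$ be the linear map on $(U,q)$ that consists of $K$ cycles of (2.3) followed by this update. It is the identity on $\mathcal G:=\{(V\Omega,0):\Omega^\top=-\Omega\}$. Let $\bar\Lambda$ be the induced map on the quotient by $\mathcal G$.

**Lemma 2.2.** *If $\operatorname{spr}(\Lambda)>1$, then $\operatorname{spr}(J)>1$. If $C$ is regular and $\operatorname{spr}(\bar\Lambda)<1$, then $\operatorname{spr}(J)<1$.*

*Proof.* The map $(U,q)\mapsto(UV^\top+VU^\top,q)$ has kernel $\mathcal G$ and intertwines $\Lambda$ with $J$. Its range $\mathcal T$ is therefore $J$-invariant, and $J|_{\mathcal T}$ is similar to $\bar\Lambda$. This proves the first claim.

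In the derivative of (2.2), the terms arising from the variation of $\lambda$ lie in $\mathcal T$. Hence, modulo $\mathcal T$, $J$ acts as $Y\mapsto G^KY(G^K)^\top$, where $G:=P_n(S_{nn})\cdots P_1(S_{11})$ is the Gauss-Seidel matrix of $S$. For regular $C$, this is the symmetric square of the action of $G^K$ on $\mathbb R^n/\ker S$. Its spectral radius is below one, because $G$ strictly decreases $x^\top Sx$ unless $Sx=0$. □

**2.2. From eigenvalues to iterates.** The next lemma prevents a set of positive measure from being mapped into the exceptional set of Lemma 1.1. An outer iteration with a given number of cycles depends on $X$ only through $X_{1^c,1^c}$. It thus induces a *reduced map* on $S^{n-1}_{++}\times\mathbb R^n$.

**Lemma 2.3.** *Suppose that $C_{i,i+1}\neq0$ for all $i$, with indices taken modulo $n$. For all $\nu,\mu>0$ and any number of cycles, the reduced map is a local diffeomorphism.*

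*Proof.* Let $j=i+1$. Step $i$ maps $(X_{i^c,i^c},p)$ to $(X_{j^c,j^c},p)$. The output contains $X_{ii}$, so $\lambda=p_i+(X_{ii}-1)/\mu$ is a smooth function of the output. Apart from the term $\nu e_ie_i^\top$, the output matrix is $QX_{i^c,i^c}Q^\top$, where $Q$ is $P_i(\lambda)$ without row $j$ and column $i$. Since $\det Q=\pm C_{ij}/\lambda\ne0$, the step has a smooth left inverse.

The update of $p_i$ can be performed immediately after the last step on row $i$ without changing the result. It is then an invertible affine map of $(X_{j^c,j^c},p)$. □

**Lemma 2.4.** *Let $C$ be regular. Consider a sequence of outer iterations with parameter $\mu$, inputs $X\succ0$ and $p>0$, and outputs $X^+$, along which $\nu\to0$ and $X,X^+\to X^*$. Then $p\to p^*$. Under rule (R), the iterations eventually consist of one cycle.*

*Proof.* Let $d:=d(C)$ and choose $R\ge2$ with $1+\mu d\sqrt R\le R$. Suppose that all diagonal entries are at most $R$ before a step, so that $\gamma\le d^2R$. If the new diagonal entry $\xi$ exceeds $2$, then $\lambda^2=\gamma/(\xi-\nu)\le\gamma$, and $\xi\le1+\mu\lambda\le R$. Hence all intermediate matrices have diagonal entries at most $R$. In the last step on row $i$ we have $\xi\to1$, so that $\lambda$ and $p_i$ are bounded by (2.1). It follows that $\lambda$ is bounded in all steps.

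As a function of row $i$, $\mathcal L$ equals $2a_i^\top Xe_i+\chi(X_{ii})$, where $\chi$ is quadratic, $\chi''=1/\mu$ and $\chi'(\xi)=\lambda$. Before the step, $(a_i+\lambda e_i)^\top X(a_i+\lambda e_i)\ge0$ gives
$$2a_i^\top Xe_i+\lambda X_{ii}\ge-\gamma/\lambda .$$
After the step, the left side equals $-\gamma/\lambda+\lambda\nu$. Therefore the step decreases $\mathcal L$ by at least

$$(\xi_{\rm old}-\xi)^2/(2\mu)-\lambda\nu. \tag{2.4}$$

The total decrease tends to zero, since $p$ is bounded and $X,X^+\to X^*$. Under (R), every cycle but the last decreases $\mathcal L$ by at least $\epsilon_f$, while by (2.4) the last increases it by at most $o(1)$. So eventually there is only one cycle.

Under either rule the number of steps is now bounded, and (2.4) shows that $\xi\to1$ in every step. If the matrix before a step on row $i$ tends to $X^*$, then $\gamma\to S_{ii}^2$. Hence $\lambda\to S_{ii}$, $p_i\to S_{ii}$, and the matrix after the step tends to $X^*$. Induction over the steps completes the proof. □

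**Proposition 2.5.** *Let $C$ be regular.*

*1) If $\operatorname{spr}(J)<1$, the method converges locally.*

*2) If $\operatorname{spr}(J)>1$ and $C_{i,i+1}\ne0$ for all $i$ modulo $n$, the method fails almost surely.*

*Proof.* 1) In a suitable norm, $T_\nu$ is a contraction on a small ball about $(X^*,p^*)$, uniformly for small $\nu$, and it moves the center by $O(\nu)$. If the ball and $\nu$ are small enough, rule (R) performs one cycle there. The contraction principle gives the claim.

2) The derivative of the reduced map at the solution has the same nonzero eigenvalues as $J$. Hence Lemma 1.1 applies to the reduced map on one neighborhood $\mathcal U$, for all small $\nu$. By Lemma 2.4, there are $\delta,\nu_0>0$ such that every run with $\nu\le\nu_0$ and $\limsup\|X^k-X^*\|_F<\delta$ eventually follows $T_\nu$ and has its reduced iterates in $\mathcal U$.

The pair $(X^1_{1^c,1^c},p^1)$ of such a run therefore lies in the preimage of a null set under one of countably many compositions of reduced maps, one for each finite list of cycle counts. These preimages are null by Lemma 2.3. □

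**Remark 2.6.** The exceptional set of pairs $(X^1,p^1)$ constructed in this proof does not depend on $\operatorname{diag}(C)$, and neither does the solution of (1.1). Thus failure also occurs with the choice $\pi^1=0$ of [13], for almost every diagonal of $C$ and almost every $X^1$. We make no claim about an individual start such as $X^1=I$.

## 3. A lower bound for every number of cycles.

We first show that $m+2$ projections can rotate a complex line with a loss of order $1/m$ per radian. The effect is Pancharatnam's geometric phase [9]. Weakly damped rotations also underlie the slow examples for cyclic coordinate descent in [11].

**Lemma 3.1.** *Let $m\ge3$, and let $\alpha\in\mathbb C\setminus\{0\}$ satisfy $0<\arg\alpha\le\pi$ and $\log|\alpha|\le-\tan(\pi/m)\arg\alpha$. There are unit vectors $f_0,\dots,f_{m+2}=f_0$ in $\mathbb C^2$, not all on one complex line, such that the successive orthogonal projections onto $\mathbb Cf_1,\dots,\mathbb Cf_{m+2}$ map $f_0$ to $\alpha f_0$.*

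*Proof.* Let $\beta:=(\arg\alpha)/m$, and choose $\tau\in(0,1)$ so that $b:=1-\tau+\tau e^{2\pi\mathrm i/m}$ has argument $\beta$. By the concavity of $\log\cos$,
$$|b|=\frac{\cos(\pi/m)}{\cos(\pi/m-\beta)}\ge e^{-\beta\tan(\pi/m)} .$$
Thus $\alpha/b^m\in(0,1]$. Put $f_g:=(\sqrt{1-\tau},\sqrt\tau e^{-2\pi\mathrm ig/m})$ for $0\le g\le m$. Then $f_g^*f_{g-1}=b$ and $f_m=f_0$. Finally, choose $f_{m+1}$ with $|f_{m+1}^*f_0|^2=\alpha/b^m$. □

On our example, (2.3) will reduce to the following recurrence in $\mathbb C^2$:

$$h^{k+1}=M^Kh^k+tM^{K-1}N^{-1}(h^k-h^{k-1}), \tag{3.1}$$

where
$$N:=\begin{pmatrix}1&0\\t-1&1\end{pmatrix},\qquad M:=N^{-1}\begin{pmatrix}t&(1-t)\alpha\\0&t\end{pmatrix}.$$
The last term of (3.1) is the momentum produced by the multiplier update.

**Lemma 3.2.** *There is an absolute constant $t_0>0$ with the following property. For all $0<t\le t_0$ and $K\ge1$, there is $\alpha\neq0$ with $0<\arg\alpha\le\pi$ and $\log|\alpha|\le-\frac t3\arg\alpha$ for which (3.1) has a solution $h^k=z^kh$ with $h\ne0$ and $|z|>1$.*

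*Proof.* All constants in $O(\cdot)$ below are independent of $K$. Define
$$\phi:=\frac\pi{3K},\qquad\theta:=\frac12+\frac1K,\qquad\zeta:=e^{\mathrm i\phi-t\theta/K},\qquad\alpha:=\frac{(\zeta-t)^2}{(1-t)^2\zeta}.$$
We have
$$\alpha=\zeta\Big(1+\frac{t(1-1/\zeta)}{1-t}\Big)^2,\qquad 1-1/\zeta=1-e^{-\mathrm i\phi}+O(t/K)=O(1/K).$$
It follows that
$$\log\alpha=\mathrm i\phi-t\theta/K+2t(1-e^{-\mathrm i\phi})+O(t^2/K).$$
Since $2(1-\cos\phi)\le\phi^2<1.1/K^2$, we obtain
$$\log|\alpha|\le-(0.4-O(t))\,t/K,\qquad \arg\alpha=(\pi/3+O(t))/K .$$
As $0.4>\pi/9$, the conditions on $\alpha$ hold for small $t$.

The matrix $M$ has trace $2t+(1-t)^2\alpha$ and determinant $t^2$. Its eigenvalues are therefore $\zeta$ and $\zeta':=t^2/\zeta$. Moreover $\operatorname{tr}N^{-1}=2$ and $\operatorname{tr}(MN^{-1})=2(\zeta+\zeta'-t)$. By the Cayley-Hamilton theorem and induction,
$$\operatorname{tr}(M^jN^{-1})=\frac{2(\zeta^{j+1}+t\zeta'^j)}{\zeta+t},\qquad j\ge0 .$$

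Put $\vartheta:=t(1-1/z)$ and $A(z):=M^{K-1}(M+\vartheta N^{-1})$. A solution $z^kh$ exists if $z$ is an eigenvalue of $A(z)$, that is, if
$$F(z):=z-\operatorname{tr}A(z)+\det A(z)/z=0 .$$
Let $\omega:=e^{\mathrm i\pi/3}$, so that $1-1/\omega=\omega$. For $|z-\omega|\le4t$ we have $\vartheta=t\omega+O(t^2)$ and $\det A(z)=t^{2K-2}(t+\vartheta)^2=O(t^2)$. Also
$$\operatorname{tr}A(z)=\zeta^K+\frac{2\vartheta\zeta^K}{\zeta+t}+O(t^2)=z_0+O(t^2),\qquad z_0:=\omega\big(1-t\theta+2te^{\mathrm i(\pi/3-\phi)}\big).$$
Since $|z_0-\omega|\le3.5t$, Rouché's theorem gives a zero of $F$ in the disc $|z-z_0|<t/4$ when $t$ is small. Concavity of the cosine on $[0,\pi/3]$ gives $2\cos(\pi/3-\phi)\ge1+1/K$. Hence $|z_0|\ge1+t/2$, and this zero has modulus greater than one. □

We now embed (3.1) in a maxcut problem.

**Theorem 3.3.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, $K\ge1$ and $\mu>0$. There is a regular $C\in S^n$ with positive off-diagonal entries and*
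$$\mu\,d(C)\le 500/n$$
*on which the method fails almost surely under rule (F). If $K=1$, it also fails almost surely under rule (R), for every $\epsilon_f>0$ and every cap.*

*Proof.* Replacing $(C,p,\mu)$ by $(cC,cp,\mu/c)$ with $c>0$ preserves $\mu d(C)$ and the spectrum of $J$. We may therefore choose $\mu$. Write $n=8(m+3)+n'$ with $2\le n'\le9$, and put
$$t:=10/m,\qquad\mu:=2t/(1-t),$$
so that $t=1/(1+\rho)$. For large $m$ we have $t\le t_0$ and $\tan(\pi/m)\le t/3$. Take $\alpha$ from Lemma 3.2 and $f_0,\dots,f_{m+2}$ from Lemma 3.1.

*Step 1: the matrix.* For $1\le g\le m+2$, let $s_g\in\mathbb C^2$ be orthogonal to $\mathbb Cf_g$ and have norm $m^{-2}$. Let $s_{m+3}:=f_0$, and put $s_{g,l}:=\mathrm i^ls_g$. The first $8(m+3)$ indices are the triples $(g,l,\sigma)$ with $1\le g\le m+3$, $0\le l\le3$ and $\sigma=\pm1$, in lexicographic order. Define
$$S_{(g,l,\sigma),(g',l',\sigma')}:=\tfrac12\big(\sigma\sigma'\langle s_{g,l},s_{g',l'}\rangle+\|s_g\|\|s_{g'}\|\big),$$
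$$v_{(g,l,\sigma)}:=\begin{cases}(\sigma,0)^\top,&g\le m+2,\\(0,\sigma)^\top,&g=m+3.\end{cases}$$
On the last $n'$ indices, let $S$ have the separate diagonal block $ee^\top/n'$. Let the corresponding $v_i$ be equally spaced on the unit circle, one of them being $(1,1)^\top/\sqrt2$.

The matrix $S$ is a Gram matrix, and its entries are nonnegative by the Cauchy-Schwarz inequality. Summing over $\sigma'$ and using $\sum_ls_{g,l}=0$ gives $SV=0$. Also $V^\top e=0$. Hence $(VV^\top,0)$ is an optimal pair for $C=S$.

*Step 2: an invariant subspace of $\Lambda$.* Consider the pairs $(U,q)$ with
$$u_{(g,l,\sigma)}=(0,\sigma x_{g,l})^\top,\qquad q_{(m+3,l,\sigma)}=q_l,$$
and all other components zero. With $y:=\sum_{g,l}x_{g,l}s_{g,l}\in\mathbb C^2$, equation (2.3) for the index $(g,l,\sigma)$ becomes

$$\begin{aligned}\langle s_{g,l},y\rangle&=0&&\text{if }g\le m+2,\\ \langle s_{g,l},y\rangle+q_l+\rho x_{g,l}&=0&&\text{if }g=m+3.\end{aligned} \tag{3.2}$$

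The entry of $S$ joining $(g,l,-1)$ and $(g,l,1)$ is zero. Hence the two consecutive steps on these indices together adjust $x_{g,l}$ so that (3.2) holds. The last $n'$ steps do nothing, and the multiplier update preserves the subspace.

For $g\le m+2$, the steps of group $g$ project $y$ orthogonally onto $\mathbb Cf_g$. If $y=\eta f_0$ at the start of a cycle, these groups together replace $\eta$ by $\alpha\eta$.

For the last group, define complex variables
$$\hat x_1:=x_{m+3,0}+\mathrm ix_{m+3,1},\qquad\hat x_2:=-x_{m+3,2}-\mathrm ix_{m+3,3}.$$
Define $\hat q_1,\hat q_2$ from the $q_l$ in the same way, and put $h:=-\hat q-\rho\hat x\in\mathbb C^2$. This group contributes $(\hat x_1+\hat x_2)f_0$ to $y$. By (3.2), it first adjusts $\hat x_1$ so that $\eta=h_1$, and then $\hat x_2$ so that $\eta=h_2$. The $j$-th adjustment preserves $\rho\eta+h_j$, so it replaces both $\eta$ and $h_j$ by $(1-t)\eta+th_j$. A full cycle therefore maps $(\eta,h)$ to $(h_2',h')$, where
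$$h_1'=(1-t)\alpha\eta+th_1,\qquad h_2'=(1-t)h_1'+th_2 .$$
When $\eta=h_2$, this says that $h'=Mh$.

The multiplier update leaves $\eta$ unchanged and replaces $(\hat q,h)$ by $(-h,2h+\hat q)$. Let $h^k$ be the value of $h$ just before the $k$-th update. At that moment $\hat q=-h^{k-1}$. The next cycle starts from $\eta=h^k_2$ and $h=2h^k-h^{k-1}$, and it produces $Mh^k+tN^{-1}(h^k-h^{k-1})$. The remaining cycles multiply this by $M^{K-1}$, which gives (3.1).

Every initial pair $(h^0,h^1)$ can be realized. Indeed, it determines $\hat q$ and $\hat x$, and we can arrange $y=h^1_2f_0$ because $s_1,\dots,s_{m+2}$ span $\mathbb C^2$. By Lemma 3.2, $\Lambda$ has an orbit that grows exponentially. Thus $\operatorname{spr}(J)>1$ by Lemma 2.2.

*Step 3: regularity.* Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}V)^\perp$, and set
$$C:=S+\epsilon(\Pi+ee^\top),\qquad\epsilon>0 .$$
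Then $C\succeq0$ and $\ker C=\operatorname{range}V$. The off-diagonal entries of $C$ are positive, since those of $\Pi$ are at least $-1/2$. The $v_i$ include three pairwise nonparallel vectors, so the $v_iv_i^\top$ span $S^2$. Hence $C$ is regular. By continuity, $\operatorname{spr}(J)>1$ for small $\epsilon$, and Proposition 2.5 applies.

Finally, row $(g,l,\sigma)$ of $S$ has sum $4\|s_g\|(1+(m+2)/m^2)$ and diagonal entry $\|s_g\|^2$. So $d(S)=3+o(1)$ as $n\to\infty$, uniformly in $K$. Since $\mu=(160+o(1))/n$, we have $\mu d(C)\le500/n$ for large $n$ and small $\epsilon$. □

## 4. A matching upper bound.

We need to bound the displacement over $K$ cycles by the decrease that they achieve, with no dependence on $K$. Sakai [10] proved an inequality of this kind for quasi-periodic products of projections, with a constant quadratic in the period. For the cyclic order, pairing the first cycle with the last gives a linear constant.

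**Lemma 4.1.** *Let $N_1,\dots,N_n$ be subspaces of a real space with a positive semidefinite inner product. Starting from $y_0$, perform $K$ cycles, in which step $i$ of cycle $j$ adds a vector $D_{j,i}\in N_i$ that makes the result orthogonal to $N_i$. If $y_j$ is the result of cycle $j$, then*
$$\|y_K-y_0\|^2\le n\sum_{j,i}\|D_{j,i}\|^2 .$$

*Proof.* Put $\Delta_j:=\sum_i\|D_{j,i}\|^2=\|y_{j-1}\|^2-\|y_j\|^2$. The case $K=0$ is trivial, and $K=1$ is the Cauchy-Schwarz inequality. Let $K\ge2$. For $x\in N_i$ and $j\ge1$ we have $\langle x,y_j\rangle=\sum_{l>i}\langle x,D_{j,l}\rangle$. Hence
$$\begin{aligned}\langle y_0,y_K\rangle-\langle y_1,y_{K-1}\rangle&=\langle y_0-y_1,y_K\rangle+\langle y_1,y_K-y_{K-1}\rangle\\&=\sum_{i\ne l}\operatorname{sign}(i-l)\langle D_{1,i},D_{K,l}\rangle .\end{aligned}$$
The last sum has absolute value at most $(n-1)(\Delta_1+\Delta_K)/2$. Therefore
$$\|y_K-y_0\|^2-\|y_{K-1}-y_1\|^2\le\Delta_1-\Delta_K+(n-1)(\Delta_1+\Delta_K)\le n(\Delta_1+\Delta_K).$$
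The claim follows by induction from the case of $K-2$ cycles. □

**Theorem 4.2.** *If $C$ is regular and $\mu\,d(C)<1/(20n)$, then the method converges locally, both under rule (F) for every $K$ and under rule (R).*

*Proof.* Let $s:=\|S\|_2$. By (1.2), $\rho>20ns$. By Lemma 2.2 and Proposition 2.5, it suffices to show that $\operatorname{spr}(\bar\Lambda)<1$. After complexification, suppose that $(U^+,q^+):=\Lambda(U,q)$ equals $z(U,q)$ modulo $\mathcal G$, where $|z|\ge1$. We show that $(U,q)\in\mathcal G$.

Define
$$\|U\|_H^2:=\langle U,SU\rangle+\rho\|\mathcal BU\|^2,\qquad\mathcal Q(U,q):=\tfrac12\|U\|_H^2+\langle q,\mathcal BU\rangle .$$
Both are unchanged by adding elements of $\mathcal G$, and (2.3) minimizes $\mathcal Q$ over row $i$. Let $\Delta$ be the sum of the squared $H$-seminorms of the $nK$ steps from $U$ to $U^+$. Then

$$\mathcal Q(U^+,q^+)-\mathcal Q(U,q)=-\Delta/2+\|q^+-q\|^2/\rho. \tag{4.1}$$

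The quadratic function $\mathcal Q(\cdot,q)$ is bounded below and so has a minimizer. Lemma 4.1, applied to the difference from that minimizer, gives $\|U^+-U\|_H^2\le n\Delta$.

Let $D$, with rows $D_j$, be the change of $U$ in the last cycle, and let $\widehat S$ be the strictly upper triangular part of $S$. The equations (2.3) of that cycle say that

$$\operatorname{Diag}(q^+)V=-SU^++\widehat SD. \tag{4.2}$$

The left side has Frobenius norm $\|q^+\|$. Since $\|\widehat Se_j\|^2\le(S^2)_{jj}\le sS_{jj}$, we have
$$\|\widehat SD\|_F\le\sum_j\sqrt{sS_{jj}}\,\|D_j\|\le\sqrt{ns\Delta}.$$

We use (4.2) twice. First, it gives $\|q^+\|^2\le2s\langle U^+,SU^+\rangle+2ns\Delta$. As $\rho\ge2s$,

$$\mathcal Q(U^+,q^+)\ge\tfrac12\langle U^+,SU^+\rangle-\frac{\|q^+\|^2}{2\rho}\ge-\frac{ns\Delta}\rho. \tag{4.3}$$

Second, multiplying (4.2) by $1-1/z$ gives
$$\operatorname{Diag}(q^+-q)V=-S(U^+-U)+(1-1/z)\widehat SD,$$
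and hence

$$\|q^+-q\|\le\sqrt s\,\|U^+-U\|_H+2\sqrt{ns\Delta}\le3\sqrt{ns\Delta}. \tag{4.4}$$

The left side of (4.1) equals $(1-|z|^{-2})\mathcal Q(U^+,q^+)$. Thus (4.3) and (4.4) yield
$$-ns\Delta/\rho\le-\Delta/2+9ns\Delta/\rho .$$
Since $\rho>20ns$, we conclude that $\Delta=0$.

Because $S_{ii}>0$, no row moves. By (4.4), $q^+=q$, so that $\mathcal BU=0$. Now (4.2) gives $\langle U,SU\rangle=-\langle q,\mathcal BU\rangle=0$, whence $SU=0$ and $q=0$. By regularity $U=VZ$ for some $Z$, and the equations $v_i^\top Zv_i=0$ force $Z^\top=-Z$. □

## 5. The triangle.

The factor $n$ in Theorem 3.3 concerns large graphs. In this section we show that the failure itself already occurs for $n=3$. Let all three edges have weight $w>0$. Then $S=\frac w4ee^\top$ and $X^*_{ij}=-1/2$ for $i\ne j$, and the problem is regular. We scale $C$ so that $S=ee^\top$. The parameter $\rho$ then becomes
$$\kappa:=8/(\mu w).$$

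For $K=1$ the iteration has a simple form. Number the row steps consecutively by $j$. Let $\xi_j$ be the new diagonal entry, and let $c_j$ be the entry joining the rows of steps $j$ and $j-1$. Then

$$\xi_j=\frac{\xi_{j-1}+\xi_{j-2}+2c_{j-1}}{\lambda_j^2}+\nu,\quad c_j=-\frac{\xi_{j-1}+c_{j-1}}{\lambda_j},\quad\lambda_j=\lambda_{j-3}+\frac\kappa2(\xi_j-1). \tag{5.1}$$

This defines a map $\Phi$ on $(\xi_j,\xi_{j-1},c_j,\lambda_j,\lambda_{j-1},\lambda_{j-2})$, and the reduced map is $\Phi^3$. For $0\le\nu<1$, $\Phi$ has the stationary point

$$\xi=1,\qquad c=-1/(1+\lambda),\qquad\lambda(1+\lambda)=2/(1-\nu),\quad\lambda>0. \tag{5.2}$$

Substituting perturbations of $(\xi_j,c_j,\lambda_j)$ proportional to $x^{-j}$ into the linearization of (5.1) gives the coefficient matrix
$$\begin{pmatrix}\lambda^2-x-x^2&-2x&4/(1+\lambda)\\x&\lambda+x&-1/(1+\lambda)\\-\kappa/2&0&1-x^3\end{pmatrix}.$$
The nonzero eigenvalues of $D\Phi$ are thus the reciprocals of the roots of its determinant,

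$$\psi(x)=(1-x^3)\big(\lambda^3+\lambda(\lambda-1)x-(\lambda-1)x^2-x^3\big)+\kappa\,\frac{2\lambda+x}{1+\lambda}. \tag{5.3}$$

**Theorem 5.1.** *Consider the triangle with edge weights $w$.*

*1) For every $K$, the method fails almost surely if $\mu w$ is sufficiently large, depending on $K$.*

*2) For $K=1$, and in particular under rule (R), the method converges locally if $\mu w<w_*$ and fails almost surely if $\mu w>w_*$, where*
$$w_*:=\frac{43+13\sqrt{17}}4\approx24.15 .$$

*Proof.* 1) Put $\epsilon:=\sqrt\kappa$ and $q=\epsilon\tilde q$. Let $L$ be the lower triangular part of $ee^\top$, including the diagonal, and let $G:=I-e_1e^\top=G^2$. A cycle of (2.3) maps $U$ to
$$GU-\epsilon L^{-1}\operatorname{Diag}(\tilde q)V+O(\epsilon^2),$$
and the multiplier update adds $\epsilon\mathcal BU$ to $\tilde q$.

At $\epsilon=0$, $\Lambda$ is the projector $(U,\tilde q)\mapsto(GU,\tilde q)$. The compression of its first-order term to the range of this projector is
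$$\Lambda_1(U,\tilde q)=\big(-KGL^{-1}\operatorname{Diag}(\tilde q)V,\ \mathcal BU\big).$$
Direct computation gives $GL^{-1}=I-\Gamma$, where $\Gamma$ is a cyclic permutation matrix. On $\tilde q$, the map $\Lambda_1^2$ is $-K$ times the entrywise product of $I-\Gamma$ and $X^*$, that is, $-K(I+\Gamma/2)$. This matrix has a nonreal eigenvalue. Both of its square roots are eigenvalues of the block off-diagonal map $\Lambda_1$, and one of them, $\eta$, has positive real part.

By the perturbation theory of a semisimple eigenvalue [7, section II.2.3], $\Lambda$ has an eigenvalue $1+\epsilon\eta+o(\epsilon)$. Its modulus exceeds one for small $\epsilon$. Lemma 2.2 and Proposition 2.5 now apply.

2) For $\nu=0$ we have $\lambda=1$ and $\psi(x)=(1-x^3)^2+\kappa(1+x/2)$. If $x=e^{\mathrm i\theta}$ is a root and $c:=\cos\theta$, the imaginary and real parts of $x^{-3}\psi(x)=0$ give
$$(4c^2+c-1)\sin\theta=0,\qquad\kappa\big(\cos3\theta+\tfrac12\cos2\theta\big)=2-2\cos3\theta .$$
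The cases $\theta=0$ and $\theta=\pi$ give $\kappa=0$ and $\kappa=-8$. Otherwise $c=(-1\pm\sqrt{17})/8$ and $\kappa=-(5+7c)/(1+4c)$. The only positive value is
$$\kappa_*=(13\sqrt{17}-43)/32=8/w_* .$$
Hence the number of roots in the unit disc is constant on each of $(0,\kappa_*)$ and $(\kappa_*,\infty)$. It is positive on the first interval by part 1. It is zero on the second, since $|\psi(x)|\ge\kappa/2-4$ for $|x|\le1$. Proposition 2.5 completes the proof. □

Theorem 5.1 leaves $\nu_0$ unspecified. We finally check the values used in [13, section 5.1]. These are $\nu=10^{-6}$, $\mu^1=5$, $\mu^{k+1}=\max\{\mu^k/2,0.1\}$, and rule (R) with a cap of five cycles and $\epsilon_f\in\{10^{-1},10^{-4}\}$. The matrix $C$ is $-\frac14$ times the graph Laplacian.

**Corollary 5.2.** *With these values, on the triangle with $w=1000$, the sequence $(X^k,\pi^k)$ has no limit for almost every $(X^1,\pi^1)$.*

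*Proof.* Suppose that a run converges. Then $\operatorname{diag}X^k\to e$, and the total decrease of $f$ in an outer iteration tends to zero. In the unscaled variables $\pi_i=-500-p_i\le-500$, so that $\lim f\ge-3000+37500$. Eventually, therefore, a first cycle that is not also the last would decrease $f$ by more than $3$. On the other hand, we may take $R=51^2$ in the proof of Lemma 2.4. Then $\lambda<26000$ in the last cycle, which by (2.4) increases $f$ by less than $0.1$. Thus the run eventually performs one cycle per update and follows (5.1).

Since $c_j^2\le(\xi_j-\nu)\xi_{j-1}$, its reduced limit lies in the domain of $\Phi$. It is therefore a fixed point of $\Phi^3$ with all $\xi_j=1$. At such a point,
$$c_j=-\sqrt{(1-\nu)(1+c_{j-1})/2}.$$
The third iterate of this decreasing map has only one fixed point, so the limit is (5.2).

Here $\kappa=0.08$ and $1\le\lambda\le1+10^{-6}$. Take $x_0:=-0.567+0.810\,\mathrm i$, for which $x_0^3=0.933742+0.249777\,\mathrm i$ to six decimals. Substitution in (5.3) gives
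$$|x_0|<0.989,\qquad|\psi(x_0)|<0.0011,\qquad|\psi'(x_0)|>1.4 .$$
A polynomial of degree six has a root within $6|\psi(x_0)/\psi'(x_0)|<0.005$ of $x_0$. This root lies in the open unit disc. By Lemmas 1.1 and 2.3, as in Proposition 2.5, the runs that converge to (5.2) start in a null set. □

**Remark 5.3.** Large weights can be replaced by large degrees. Consider the unweighted complete tripartite graph with classes of size $m$, ordered class by class. Use rule (F) with $K=1$, and let $p^1$ be constant on each class. Let $Z$ be the $3\times3$ matrix of block averages of $X$, and put $\beta:=1-\nu+\nu/m$.

All rows of a class have the same $\gamma$ and $\lambda$, and after they are updated, the corresponding diagonal entry of $Z$ is $\gamma/\lambda^2+\nu/m$. Hence $Z/\beta$ follows the iteration for the triangle with weight $m$ and parameters $\mu/\beta$ and $\nu/(m\beta)$. For $m=1000$, $\mu=0.1$ and $\nu=10^{-6}$, the bounds on $\psi$ above remain valid. On this graph with $3000$ vertices, $(X^k,\pi^k)$ therefore has no limit for almost every $X^1$ and almost every such $p^1$.

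## 6. Conclusion.

For regular maxcut SDP relaxations of large order $n$, the largest value of $\mu d(C)$ that guarantees local convergence of the RBR augmented Lagrangian method lies between $1/(20n)$ and $500/n$. This holds for every fixed number of cycles and for the original relative decrease rule. A general convergence guarantee therefore cannot be obtained by combining a fixed number of cycles with a dimension-independent floor on $\mu$, even after normalizing $d(C)$.

We have not tried to optimize the constants. It remains open whether a penalty weight of order $nd(C)$ also gives convergence from every starting point.
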